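\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Loss}{\operatorname{Loss}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Exact Minimax Loss of Planning with a Misspecified Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how much value an agent must lose, in the worst case, when
it plans with a model of known accuracy. The tight simulation lemma of Lobel and
Parr bounds value-prediction error by a quantity $B(\epsilon)$, and the loss of
the model's optimal policy by $2B(\epsilon)$. We show that with $A$ actions and
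discount $\gamma$, the best guarantee available to any planner is
$\frac{A-1}{A-\gamma}B(2\epsilon)$. The lower bound holds even for agents that
randomize and learn while acting. The upper bound is attained by a new planner
that remembers one number, the probability of its own past actions. We also find
the exact worst-case loss of certainty equivalence, of planning with a shortened
horizon, and of deterministic planning. Outside degenerate cases none of these is
optimal, and no planner restricted to stationary policies is optimal either.
\end{abstract}

\section{Introduction}

An agent with an imperfect model can use it to predict the value of a policy, or
to choose a policy. The error in the model's prediction is controlled by the
simulation lemma \citep{kearns}, whose tight form was found by \citet{lobel}. The
loss in the choice is usually controlled by applying the lemma twice, once to the
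chosen policy and once to the optimal one. \citeauthor{lobel} derive this doubled
bound as well, but do not claim that it is tight. It also concerns only one way
of choosing, which is to treat the model as correct. We ask how far it can be
improved when the agent may choose in any way it likes.

The answer is a closed form that holds for every discount, error level and number
of actions. One evaluates the tight simulation lemma at twice the model error,
and replaces the factor $2$ by $\frac{A-1}{A-\gamma}$, which is less than one.
The lower bound comes from hiding a good path in a tree. The harder part is to
show that no model is worse than this tree. To do so we construct an optimistic
planner that is charged for being predictable, and prove that it meets the lower
bound with no slack. We then measure how far the standard planners fall short,
and extend the upper bound to other measures of model error.

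\section{Background and Related Work}

A Markov Decision Process (MDP) is a tuple $\M=(\S,\A,R,T,\gamma)$ with a finite
state set $\S$, a set $\A=\{1,\dots,A\}$ of $A\ge2$ actions, rewards
$R(s,a)\in[0,1]$, transition probabilities $T(s'|s,a)$, and discount
$\gamma\in[0,1)$. A \emph{policy} may randomize and may depend on all past states,
actions and rewards. It is \emph{stationary} if its action distribution depends
only on the current state. We write $V^\pi_\M(s)$ for the expected discounted
return of $\pi$ from $s$, $V^*_\M(s)$ for the optimal value, and
$\Vm=1/(1-\gamma)$. A \emph{planner} maps a model to a policy. Three lines of
work bear on our question.

\paragraph{Loss Bounds}
Bounds that are linear in the model error are known both for the model's optimal
policy and for robust policies \citep{petrik16}. The doubled bound of
\citet{lobel} sharpens the first of these. \citet{zhu} give a one-step example in
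which its factor two is attained through reward error. \citet{bhamidipaty} use
the tight simulation lemma to determine how strongly two transition models can
disagree on the ranking of two policies. These works do not optimize over
planners.

\paragraph{Cautious Planning}
Two common defenses against model error are to plan with a smaller discount
\citep{petrik08,jiang} and to maximize worst-case value \citep{iyengar,nilim}.
Section~\ref{sec:standard} gives the best guarantee that each can offer.

\paragraph{Minimax Regret}
Our loss is the regret criterion for uncertain MDPs, where the usual aim is to
compute a good policy for one given uncertainty set \citep{xu,regan,rigter,lutz}.
Randomization is known to help under such criteria \citep{mastin,petrik16}. The
one-step problem was solved in the treatment choice literature
\citep{manski,stoye}, and we claim no novelty for $\gamma=0$. We are not aware of
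earlier work that determines the minimax loss for $\gamma>0$.

\medskip
Our planner borrows several devices. Its optimistic backup is that of
\citet{strehl}. Its memory is the realization probability of the sequence form
\citep{stengel}, carried as an extra state variable much as the risk level is in
\citet{chow}. It divides probability among actions as traffic divides among roads
in an equilibrium of \citet{wardrop}.

\section{Main Result}

The agent is given a model $\hat\M=(\S,\A,\hat R,\hat T,\gamma)$ and error levels
$\epsilon_R\in[0,1]$ and $\epsilon_T\in[0,2]$. Let $\U_{s,a}$ be the set of pairs
$(r,p)$, with $r\in[0,1]$ and $p$ a distribution on $\S$, such that
\[
|r-\hat R(s,a)|\le\epsilon_R,\qquad \|p-\hat T(\cdot|s,a)\|_1\le\epsilon_T .
\]
An MDP $\M$ is \emph{plausible} if $(R(s,a),T(\cdot|s,a))\in\U_{s,a}$ for all
$s,a$. These are the conditions of the simulation lemma. We judge a policy by
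\[
\Loss(\pi,\hat\M)=\sup_{\M\text{ plausible}}\;\max_{s}\;
\big(V^*_\M(s)-V^\pi_\M(s)\big).
\]
The \emph{worst-case loss} of a planner is the supremum of this quantity over all
models, with $A,\gamma,\epsilon_R,\epsilon_T$ fixed and any finite number of
states.

\subsection{The Existing Bound}

\citet{lobel} prove that for every stationary $\pi$ and plausible $\M$,
\[
|V^\pi_\M(s)-V^\pi_{\hat\M}(s)|\;\le\;B(\epsilon_R,\epsilon_T)
:=\frac1{1-\gamma}-\frac{1-\epsilon_R}{1-\gamma(1-\epsilon_T/2)} .
\]
They deduce that a stationary optimal policy of $\hat\M$ has loss at most $2B$,
where $B$ abbreviates $B(\epsilon_R,\epsilon_T)$. We need their overlap argument
in a form that allows memory. By an \emph{environment} we mean a rule that
assigns to each history $(s_0,a_0,\dots,s_t,a_t)$ a reward $r_t\in[0,1]$ and a
distribution for $s_{t+1}$.

\begin{lemma}[after \citealp{lobel}]\label{lem:sim}
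Suppose that after every history, two environments have rewards within
$\alpha\le1$ and next-state distributions within $2\delta\le2$ in $L_1$. Run in
both, from the same state, a policy that depends only on states and actions. Then
the expected rewards at time $t$ differ by at most $1-(1-\alpha)(1-\delta)^t$,
and the expected returns differ by at most $B(\alpha,2\delta)$.
\end{lemma}

\begin{proof}
While the two histories agree, use the same action in both and couple the next
states so that they agree with probability at least $1-\delta$. The histories then
agree through $a_t$ with some probability $m\ge(1-\delta)^t$. The expected rewards
differ by at most $m\alpha+(1-m)=1-(1-\alpha)m$. Multiplying by $\gamma^t$ and
summing gives the second claim.
\end{proof}

Put $\rho=\min(1,2\epsilon_R)$ and $\tau=\min(1,\epsilon_T)$. Two members of
$\U_{s,a}$ have rewards within $\rho$ and distributions within $2\tau$. For two
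environments that always choose from the sets $\U_{s,a}$, Lemma~\ref{lem:sim}
therefore bounds the difference in return by
\begin{equation}\label{eq:D}
D:=B(\rho,2\tau)=\frac1{1-\gamma}-\frac{1-\rho}{1-\gamma(1-\tau)} .
\end{equation}
This is $B(2\epsilon_R,2\epsilon_T)$, with each argument capped at its largest
meaningful value. We also use the constants
\[
L=\frac{A-1}{A-\gamma}\,D,\qquad c=(1-\gamma)D,\qquad \kappa=\frac{c}{A-\gamma},
\]
which satisfy
\begin{equation}\label{eq:ids}
L=D-\kappa,\qquad A\kappa=c+\gamma\kappa=D-\gamma L .
\end{equation}

\subsection{Optimism with a Congestion Charge}\label{sec:planner}

An agent loses nothing for as long as it happens to act optimally, so it pays to
spread probability over all actions that might be optimal. Spreading has a cost,
since some of these actions look worse than others. The right balance depends on
how likely the agent was to come this far along its present course. We therefore
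give the agent a \emph{mass} $x$, initially $1$, which it divides among the
actions at every step.

Let $X$ be either $[0,1]$ or a grid $\{0,\frac1N,\dots,1\}$. A \emph{split} of
$x\in X$ is a vector $(x_a)_{a\in\A}$ with entries in $X$ that sum to $x$. Given a
bounded function $u:\S\times X\to\mathbb R$, the \emph{score} of action $a$ when
it carries mass $y$ is
\begin{equation}\label{eq:score}
q_u(s,a,y)=\max_{(r,p)\in\U_{s,a}}
\big\{r+\gamma\langle p,u(\cdot,y)\rangle\big\}-c\,y .
\end{equation}
The first term is an optimistic backup and the second is a charge for congestion.
An \emph{$\eta$-equilibrium} consists of a bounded $u$ and, for each $(s,x)$, a
split of $x$ such that
\begin{align}
q_u(s,a,x_a)&\le u(s,x) &&\text{for every } a, \label{eq:upper}\\
q_u(s,a,x_a)&\ge u(s,x)-\eta &&\text{for every } a \text{ with } x_a>0.
\label{eq:lower}
\end{align}

\begin{lemma}\label{lem:eq}
A $0$-equilibrium exists on $X=[0,1]$, and a $(D/N)$-equilibrium exists on the
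grid.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of functions $u$ that are nonincreasing and
$D$-Lipschitz in $x$. It is complete in the supremum norm. For $u\in\mathcal C$,
each score is nonincreasing in $y$ and Lipschitz with constant $\gamma D+c=D$.
Define
\[
(Fu)(s,x)=\min_{\text{splits of }x}\;\max_a\;q_u(s,a,x_a).
\]
If $x\le x'$, a split of $x$ can be enlarged coordinatewise to a split of $x'$,
and a split of $x'$ can be shrunk to a split of $x$. No entry moves by more than
$x'-x$. Hence $F$ maps $\mathcal C$ into itself. It is a $\gamma$-contraction, so
it has a fixed point in $\mathcal C$. It now suffices to find, for any
$u\in\mathcal C$, splits that satisfy \eqref{eq:upper} and \eqref{eq:lower} with
$Fu$ in place of $u$ on the right.

On the grid, hand out $x$ in units of $1/N$, each time to an action whose current
score is largest. Let $m$ be the largest score at the end. Scores never increase,
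so if $x_a>0$, then action $a$ had score at least $m$ just before receiving its
last unit:
\[
q_u(s,a,x_a-1/N)\ge m .
\]
This gives $q_u(s,a,x_a)\ge m-D/N$. Any other split gives some action $a$ at most
$x_a-1/N$, and so has largest score at least $m$. Thus $m=(Fu)(s,x)$.

On $[0,1]$, run the same procedure with units $x/n$ and take a convergent
subsequence of the resulting splits as $n\to\infty$. In the limit, every action
with positive mass has the largest score $m$. Any other split gives less mass to
one of these actions, so again $m=(Fu)(s,x)$.
\end{proof}

An equilibrium defines a policy $\sigma$:
\begin{quote}
Start with $x=1$. In state $s$ with mass $x$, take action $a$ with probability
$x_a/x$, and then replace $x$ by $x_a$.
\end{quote}
The mass is always positive. It equals the product of the probabilities of the
actions taken so far.

\subsection{A Tight Bound on Value Loss}\label{sec:main}

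\begin{theorem}\label{thm:main}
For every model $\hat\M$, the policy $\sigma$ of a $0$-equilibrium satisfies
\[
\Loss(\sigma,\hat\M)\;\le\;L\;=\;\frac{A-1}{A-\gamma}
\left(\frac1{1-\gamma}-\frac{1-\rho}{1-\gamma(1-\tau)}\right),
\]
where $\rho=\min(1,2\epsilon_R)$ and $\tau=\min(1,\epsilon_T)$. No planner has a
smaller worst-case loss:
\[
\sup_{\hat\M}\;\inf_\pi\;\Loss(\pi,\hat\M)=L .
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
We show more generally that an $\eta$-equilibrium gives loss at most
$L+\eta/(1-\gamma)$. Put $D'=D+\eta/(1-\gamma)$ and fix a plausible $\M$. Let
$V(s,x)$ be the value in $\M$ of $\sigma$ started with mass $x>0$, and set
$V(s,0)=0$. Write $T_{s,a}=T(\cdot|s,a)$ and
$Q(s,a,y)=R(s,a)+\gamma\langle T_{s,a},V(\cdot,y)\rangle$. Then for all $(s,x)$,
\begin{equation}\label{eq:bellman}
x\,V(s,x)=\sum_a x_a\,Q(s,a,x_a).
\end{equation}

\emph{Step 1: every action that is used has a high true value.} We claim that
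\begin{equation}\label{eq:step1}
Q(s,a,x_a)\;\ge\;u(s,x)-D'+A\kappa\,x_a\qquad\text{whenever }x_a>0 .
\end{equation}
Take $a_0=a$ in $s_0=s$, and follow $\sigma$ afterwards. Let $y_t$ be the mass
after action $a_t$, so that $y_0=x_a$, and put $y_{-1}=x$. Run this policy in the
optimistic environment, whose reward $\bar r_t$ and next-state distribution attain
the maximum in $q_u(s_t,a_t,y_t)$. This is an environment in our sense, because
$y_t$ is a function of the history. By \eqref{eq:lower},
\[
u(s_t,y_{t-1})\le\eta+\bar r_t-c\,y_t
+\gamma\,\E\big[u(s_{t+1},y_t)\mid s_0,a_0,\dots,s_t,a_t\big].
\]
Since $u$ is bounded, unrolling gives
\[
u(s,x)\le\frac{\eta}{1-\gamma}+\E\sum_{t\ge0}\gamma^t\bar r_t
-c\sum_{t\ge0}\gamma^t\,\E y_t .
\]
By Lemma~\ref{lem:sim} and \eqref{eq:D}, the middle term is at most
$Q(s,a,x_a)+D$. For the last term, suppose a mass $y$ is split as $(z_b)$. The
next mass then has mean $\sum_b z_b^2/y\ge y/A$, by the Cauchy--Schwarz
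inequality. Hence $\E y_t\ge x_aA^{-t}$, and the total charge is at least
$c\,x_a/(1-\gamma/A)=A\kappa x_a$. This proves \eqref{eq:step1}.

\emph{Step 2: comparison with the optimal policy.} Let $G$ be the smallest real
number such that for all $(s,x)$,
\begin{equation}\label{eq:potential}
V^*_\M(s)-x\,V(s,x)\;\le\;(1-x)\,u(s,x)+D'x-\kappa x^2+G .
\end{equation}
It exists because every term is bounded. We show that $G\le0$. Fix $(s,x)$, let
$a$ be an optimal action of $\M$ at $s$, and put $y=x_a$, which may be zero. Then
\begin{align*}
V^*_\M(s)-y\,Q(s,a,y)
&=(1-y)R(s,a)+\gamma\big\langle T_{s,a},\,V^*_\M-y\,V(\cdot,y)\big\rangle\\
&\le(1-y)\big(R(s,a)+\gamma\langle T_{s,a},u(\cdot,y)\rangle\big)
   +\gamma\big(D'y-\kappa y^2+G\big)\\
&\le(1-y)\big(u(s,x)+c\,y\big)+\gamma\big(D'y-\kappa y^2+G\big)\\
&\le(1-y)\,u(s,x)+D'y-A\kappa y^2+\gamma G .
\end{align*}
The second line applies \eqref{eq:potential} at the next state. The third uses the
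plausibility of $\M$ together with \eqref{eq:score} and \eqref{eq:upper}. The
fourth uses $c+\gamma D'\le D'$ and $c+\gamma\kappa=A\kappa$.

For each other action $b$, Step 1 gives an inequality with the same linear and
quadratic terms, which holds trivially if $x_b=0$:
\[
-x_b\,Q(s,b,x_b)\le-x_b\,u(s,x)+D'x_b-A\kappa x_b^2 .
\]
Add these $A$ inequalities and apply \eqref{eq:bellman}. Since
$A\sum_b x_b^2\ge x^2$, we obtain
\[
V^*_\M(s)-x\,V(s,x)\le(1-x)\,u(s,x)+D'x-\kappa x^2+\gamma G .
\]
By minimality $G\le\gamma G$, so $G\le0$. Setting $x=1$ in \eqref{eq:potential}
gives $V^*_\M(s)-V(s,1)\le D'-\kappa=L+\eta/(1-\gamma)$.
\end{proof}

Three special cases help in reading the bound.
\begin{itemize}
\item At $\gamma=0$ it is $\rho\,(1-1/A)$, the cost of guessing which of $A$
identical-looking actions is better than the rest by $\rho$.
\item To first order in the errors, it is the classical simulation lemma bound
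$\frac{\epsilon_R}{1-\gamma}+\frac{\gamma\epsilon_T}{2(1-\gamma)^2}$ multiplied by
$\frac{2(A-1)}{A-\gamma}$. The usual factor $2$ can thus be improved even for very
accurate models.
\item It is always strictly below $\Vm$, whereas $2B$ can be as large as $2\Vm$.
\end{itemize}

The planner can also be approximated efficiently. On the grid, iterate $F$ from
zero until $\|Fu-u\|_\infty\le\zeta$, and put $u'=u+\zeta/(1-\gamma)$. Then
$u'-2\zeta\le Fu'\le u'$, so the splits in the proof of Lemma~\ref{lem:eq} make
$u'$ a $(D/N+2\zeta)$-equilibrium. Each iteration takes $O(|\S|AN)$ optimistic
backups, and each backup reduces to sorting the states \citep{strehl}. Taking
$N\ge2D/((1-\gamma)\theta)$ and $\zeta=(1-\gamma)\theta/4$ gives loss at most
$L+\theta$. The number of arithmetic operations is polynomial in $|\S|$, $A$,
$1/(1-\gamma)$ and $1/\theta$.

\subsection{Proof of Tightness}\label{sec:tight}

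We spread the two-state example of \citet{lobel} over a tree. The states are the
words over $\A$ of length at most $n$, together with an absorbing state $\bot$ of
reward zero. The \emph{successor} of a word $v$ under action $a$ is $va$ if
$|v|<n$, and $v$ itself if $v$ is a leaf. Each word-action pair moves to $\bot$
with some \emph{leak} probability, and to its successor otherwise. We use three
kinds of pair:
\[
(\text{reward},\text{leak})=
\begin{cases}
(1,\;0)&\text{good},\\
(1-\rho/2,\;\tau/2)&\text{neutral},\\
(1-\rho,\;\tau)&\text{bad}.
\end{cases}
\]
In the model $\hat\M$ every pair is neutral. For a leaf $z$, let $\M_z$ be the MDP
in which the $n$ pairs leading from the root to $z$ are good, all pairs at $z$ are
good, and all other pairs are bad. It differs from $\hat\M$ by at most
$\rho/2\le\epsilon_R$ in reward and $\tau\le\epsilon_T$ in $L_1$, so it is
plausible.

The optimal value of $\M_z$ at the root is $\Vm$. An agent that leaves the path to
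$z$ never meets a good pair again. Whatever it does, its expected return from that
step on is $(1-\rho)/(1-\gamma(1-\tau))=\Vm-D$. A first mistake at time $t$
therefore costs exactly $\gamma^tD$.

Fix any policy and draw $z$ uniformly at random. If no mistake has occurred before
time $t<n$, the history reveals only the first $t$ letters of $z$. The next action
is then correct with probability $1/A$. The loss at the root, averaged over $z$, is
\begin{equation}\label{eq:tree}
\sum_{t=0}^{n-1}A^{-t}\Big(1-\frac1A\Big)\gamma^tD
=\Big(1-\Big(\frac\gamma A\Big)^n\Big)L .
\end{equation}
Some $\M_z$ inflicts at least this loss. Letting $n\to\infty$ completes the proof
of Theorem~\ref{thm:main}. \qed

\subsection{Value Loss of Standard Planners}\label{sec:standard}

Could a simpler planner reach $L$? The \emph{certainty-equivalent} planner returns
a stationary optimal policy of $\hat\M$. A \emph{time-weighted} planner chooses
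summable weights $w_t\ge0$ with $w_0>0$, possibly after inspecting the model. It
returns a policy, depending on state and time, that maximizes
$\E_{\hat\M}\sum_tw_tr_t$. This class includes planning with any smaller discount
or any truncated horizon. Write
\[
e_t=1-(1-\epsilon_R)(1-\epsilon_T/2)^t,
\qquad\text{so that}\qquad B=\sum_{t\ge0}\gamma^te_t .
\]

\begin{theorem}\label{thm:standard}\leavevmode
\begin{enumerate}
\item[(a)] The worst-case loss of the certainty-equivalent planner is
$\min(\Vm,2B)$, however it breaks ties.
\item[(b)] Let $\epsilon_R\le\frac12$. The least worst-case loss of a
time-weighted planner is $W=\sum_t\gamma^t\min(1,2e_t)$. It is attained by taking
$w_t=\gamma^t$ while $e_t\le\frac12$, and $w_t=0$ afterwards.
\item[(c)] The least worst-case loss of a planner that returns deterministic
policies is $D$. It is attained by maximizing worst-case value.
\item[(d)] Let $\gamma>0$, $\epsilon_R<\frac12$, $\epsilon_T<1$ and $D>0$. There
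are a model and a number $L'>L$ such that every stationary policy, randomized or
not, has loss at least $L'$.
\end{enumerate}
If $\gamma>0$, $\epsilon_R<\frac12$ and $0<\epsilon_T<1$, then
$L<D<W<\min(\Vm,2B)$.
\end{theorem}

The proof is in Appendix~\ref{app:standard}. Part (a) says that for the policy it
describes, the doubled bound of \citet{lobel} is exact whenever it is not vacuous.
Any improvement must come from changing the planner. Part (b) says that with exact
rewards, the best horizon is the half-life of the overlap $(1-\epsilon_T/2)^t$,
whatever the value of $\gamma$.

Table~\ref{tab} gives an example. The gain from randomization is
$D-L=\kappa\le1/(A-\gamma)$, so at long horizons it is a small fraction of $D$.
The gap between $2B$ and $D$ can remain a constant fraction of $\Vm$. For
$\gamma\ge\frac23$, $\epsilon_R=0$ and $\epsilon_T=2(1-\gamma)/\gamma$, we have
$2B=\Vm$ and $D=\frac23\Vm$.

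\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Planner & Exact worst-case loss & Example\\
\midrule
Certainty-equivalent & $\min(\Vm,2B)$ & $9.47$\\
Best time-weighted & $\sum_t\gamma^t\min(1,2e_t)$ & $7.10$\\
Best deterministic & $D$ & $6.43$\\
Best of all & $\frac{A-1}{A-\gamma}D$ & $5.84$\\
\bottomrule
\end{tabular}
\caption{Worst-case losses. The example has $A=2$, $\gamma=0.9$, $\epsilon_R=0$
and $\epsilon_T=0.2$, so $\Vm=10$.}
\label{tab}
\end{table}

\subsection{Application to Other Measures of Error}

The proof of the upper bound used the shape of the sets $\U_{s,a}$ only once, in
the appeal to Lemma~\ref{lem:sim} in Step 1. Let the $\U_{s,a}$ now be arbitrary
nonempty compact sets of reward-distribution pairs, such as Kullback--Leibler balls
or entrywise intervals. They need not be convex. Let $D$ be any number that bounds
the difference in return between two environments that choose from these sets, for
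every start state and every policy that depends only on states and actions. Define
$c$ and $\kappa$ from this $D$. Then Sections~\ref{sec:planner} and \ref{sec:main}
give, with the same proofs, a policy with
\[
\Loss(\sigma,\hat\M)\le\frac{A-1}{A-\gamma}\,D .
\]
Every simulation lemma that allows history-dependent errors thus yields a planning
guarantee. Section~\ref{sec:tight} shows that the factor in this conversion cannot
be lowered in general. Appendix~\ref{app:finite} gives the exact minimax loss for
finite horizons.

\section{Conclusion}

The doubled simulation lemma describes certainty equivalence exactly, but it
overstates the loss that a misspecified model forces on an agent. That loss is
$\frac{A-1}{A-\gamma}$ times the tight simulation bound at twice the error, and
attaining it from every start state requires both randomization and memory in
general. Our planner must be told the error levels. It is optimal in the worst
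case over models, and need not minimize regret on each individual model. The exact
minimax loss for stationary randomized policies, and for a fixed number of states,
remain open.

\begin{thebibliography}{99}\small

\bibitem[Bhamidipaty et~al.(2026)]{bhamidipaty}
L.~M. Bhamidipaty, E.~S. Whitammer, D.~Abel, M.~J. Kochenderfer, and
S.~Ramamoorthy. Imperfect world models are exploitable. arXiv:2605.15960, 2026.

\bibitem[Chow et~al.(2015)]{chow}
Y.~Chow, A.~Tamar, S.~Mannor, and M.~Pavone. Risk-sensitive and robust
decision-making: a CVaR optimization approach. In \emph{NeurIPS}, 2015.

\bibitem[Iyengar(2005)]{iyengar}
G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations
Research}, 30(2), 2005.

\bibitem[Jiang et~al.(2015)]{jiang}
N.~Jiang, A.~Kulesza, S.~Singh, and R.~Lewis. The dependence of effective planning
horizon on model accuracy. In \emph{AAMAS}, 2015.

\bibitem[Kearns and Singh(2002)]{kearns}
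M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49, 2002.

\bibitem[Lobel and Parr(2024)]{lobel}
S.~Lobel and R.~Parr. An optimal tightness bound for the simulation lemma.
arXiv:2406.16249, 2024.

\bibitem[Lutz et~al.(2026)]{lutz}
S.~Lutz, D.~Vos, M.~T.~J. Spaan, and A.~Lukina. Optimizing minimax regret in
uncertain MDPs with small sets of policies. arXiv:2608.02509, 2026.

\bibitem[Manski(2007)]{manski}
C.~F. Manski. Minimax-regret treatment choice with missing outcome data.
\emph{Journal of Econometrics}, 139(1), 2007.

\bibitem[Mastin et~al.(2015)]{mastin}
A.~Mastin, P.~Jaillet, and S.~Chin. Randomized minmax regret for combinatorial
optimization under uncertainty. In \emph{ISAAC}, 2015.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim}
A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with
uncertain transition matrices. \emph{Operations Research}, 53(5), 2005.

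\bibitem[Petrik and Scherrer(2008)]{petrik08}
M.~Petrik and B.~Scherrer. Biasing approximate dynamic programming with a lower
discount factor. In \emph{NeurIPS}, 2008.

\bibitem[Petrik et~al.(2016)]{petrik16}
M.~Petrik, Y.~Chow, and M.~Ghavamzadeh. Safe policy improvement by minimizing
robust baseline regret. arXiv:1607.03842, 2016.

\bibitem[Regan and Boutilier(2009)]{regan}
K.~Regan and C.~Boutilier. Regret-based reward elicitation for Markov decision
processes. In \emph{UAI}, 2009.

\bibitem[Rigter et~al.(2021)]{rigter}
M.~Rigter, B.~Lacerda, and N.~Hawes. Minimax regret optimisation for robust
planning in uncertain Markov decision processes. In \emph{AAAI}, 2021.

\bibitem[Stoye(2007)]{stoye}
J.~Stoye. Minimax regret treatment choice with incomplete data and many
treatments. \emph{Econometric Theory}, 23(1), 2007.

\bibitem[Strehl and Littman(2008)]{strehl}
A.~L. Strehl and M.~L. Littman. An analysis of model-based interval estimation for
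Markov decision processes. \emph{Journal of Computer and System Sciences}, 74(8),
2008.

\bibitem[von Stengel(1996)]{stengel}
B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and
Economic Behavior}, 14(2), 1996.

\bibitem[Wardrop(1952)]{wardrop}
J.~G. Wardrop. Some theoretical aspects of road traffic research.
\emph{Proceedings of the Institution of Civil Engineers}, 1(3), 1952.

\bibitem[Xu and Mannor(2009)]{xu}
H.~Xu and S.~Mannor. Parametric regret in uncertain Markov decision processes. In
\emph{IEEE CDC}, 2009.

\bibitem[Zhu et~al.(2026)]{zhu}
H.~Zhu, Q.~Chen, Z.~Kou, W.~Li, F.~Wang, Y.~Cao, X.~Su, and Y.~Chen.
Dual-Frontier: When can an agent trust its world model? arXiv:2609.26293, 2026.

\end{thebibliography}

\appendix

\section{Proofs for the Standard Planners}\label{app:standard}

Put $\delta=\epsilon_T/2$. The lower bounds in (a) and (b) share a construction. A
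\emph{track} is a Markov reward process, given in a model version and a true
version, on which actions have no effect. It contains absorbing states $\top$ and
$\bot$ with rewards $1$ and $0$. Its \emph{mirror} is a disjoint copy in which
every reward $r$ is replaced by $1-r$.

We join the two by a new start state. There, action $1$ has the transitions of the
track's first state, and that state's reward lowered by a small $\xi>0$ in both
versions. Every other action has the reward and transitions of the mirror's first
state. If the track has true value $\Vm/2+J$, then avoiding action $1$ loses
$2J-\xi$.

\subsection{Certainty Equivalence}

The upper bound $2B$ is due to \citet{lobel}, and $\Vm$ is trivial. For the lower
bound, reduce the errors continuously if necessary until $2B\le\Vm$, stopping at
equality. Let $h=1/(1-\gamma(1-\delta))$ and $r=\Vm/(2h)\ge\frac12$. Since
$B=\Vm-(1-\epsilon_R)h$, the condition $2B\le\Vm$ says that $r+\epsilon_R\le1$.

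The track starts in a state that loops to itself with probability $1-\delta$. In
the model this state pays $r$ and otherwise moves to $\bot$. In the true version
it pays $r+\epsilon_R$ and otherwise moves to $\top$. Its model value is
$rh=\Vm/2$, as is the mirror's, so the planner avoids action $1$. Its true value is
$(r+\epsilon_R)h+\Vm-h=\Vm/2+B$. The loss is $2B-\xi$, and $\xi$ is arbitrarily
small. \qed

\subsection{Time-Weighted Planning}

For the upper bound, let $K=\{t:e_t\le\frac12\}$. By Lemma~\ref{lem:sim}, the model
misjudges a policy's discounted reward on $K$ by at most
$\sum_{t\in K}\gamma^te_t$. Apply this to the chosen policy and to a stationary
optimal policy of $\M$. The loss on $K$ is then at most
$2\sum_{t\in K}\gamma^te_t$. Each $t\notin K$ adds at most $\gamma^t$, for a total
of $W$.

For the lower bound, let $m_t=\max(\frac12,(1-\delta)^t)$. The track has states
$g_0,\dots,g_n$, and $g_n$ is absorbing. For $t<n$, state $g_t$ moves to $g_{t+1}$
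with probability $m_{t+1}/m_t\ge1-\delta$. Otherwise it moves to $\bot$ in the
model and to $\top$ in the true version. Its reward is $1/(2m_t)$ in the model and
$\min(1,1/(2m_t)+\epsilon_R)$ in the true version.

In the model, the track and its mirror both have expected reward exactly $\frac12$
at every time. Every choice of weights therefore avoids action $1$. The true
expected reward of the track at time $t\le n$ is
\[
1-m_t+\min\big(m_t,\tfrac12+m_t\epsilon_R\big)
=\tfrac12+\min\big(\tfrac12,e_t\big),
\]
and it is at least $\frac12$ afterwards. The loss is at least
$\sum_{t\le n}\gamma^t\min(1,2e_t)-\xi$, which tends to $W$ as $n\to\infty$ and
$\xi\to0$. Only the first action matters here, so the lower bound also holds for
planners that replan at every step. \qed

\subsection{Deterministic Policies}

In the tree of Section~\ref{sec:tight} with $n=1$, choose $z$ different from the
policy's first action. The loss is $D$.

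Conversely, the sets $\U_{s,a}$ are compact and constrain each pair $(s,a)$
separately. In this setting some deterministic stationary policy $\pi_R$ maximizes
$\min_{\M'}V^\pi_{\M'}(s)$ over stationary $\pi$ at every $s$ simultaneously,
where $\M'$ ranges over plausible MDPs \citep{iyengar,nilim}. Let $\pi^*$ be a
stationary optimal policy of a plausible $\M$. By Lemma~\ref{lem:sim},
\[
V^{\pi_R}_\M(s)\ge\min_{\M'}V^{\pi_R}_{\M'}(s)
\ge\min_{\M'}V^{\pi^*}_{\M'}(s)\ge V^*_\M(s)-D .
\]
This proves (c). \qed

\subsection{Stationary Policies}

The hypotheses of (d) give $\rho<1$, $\tau<1$ and $\kappa>0$. Let
$0<\xi<\min(1-\rho,c,\kappa)$ be small. Constants in $O(\cdot)$ depend only on
$A,\gamma,\epsilon_R,\epsilon_T$. Choose $n$ so that \eqref{eq:tree} is at least
$L-\xi^2$, and take the tree of depth $n+2$. In the model and in every $\M_z$,
subtract a penalty $\xi$ from the reward of action $1$ at each state of depth one.
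Rewards stay in $[0,1]$, and every $\M_z$ stays plausible.

Suppose a stationary $\pi$ has loss at most $L+\xi^2$. Below each state $v$ of
depth two lies an unchanged tree of depth $n$. So there is a leaf $z(v)$ extending
$v$ such that $\pi$ has value at most $\Vm-L+\xi^2$ at $v$ in $\M_{z(v)}$.

\emph{Starting at depth one.} Let $b$ be a state of depth one, and put
$p_b=\pi(1|b)$. In $\M_{z(b1)}$, following the good path from $b$ earns $\Vm-\xi$.
Comparing $\pi$ with this path and using \eqref{eq:ids},
\[
L+\xi^2\;\ge\;(1-p_b)(D-\xi)+p_b\gamma(L-\xi^2)
\;\ge\;D-A\kappa p_b-(1-p_b)\xi-\xi^2 .
\]
Since $D-L=\kappa$, every such $b$ satisfies
\begin{equation}\label{eq:p0}
p_b\;\ge\;p_0:=\frac{\kappa-\xi-2\xi^2}{A\kappa-\xi}
=\frac1A-\frac{(A-1)\xi}{A^2\kappa}+O(\xi^2).
\end{equation}

\emph{Starting at the root.} Choose an action $b$ whose probability $\lambda$ at
the root is at most $1/A$. Then choose $a\ne1$ with
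$\mu:=\pi(a|b)\le(1-p_0)/(A-1)$. In $\M_{z(ba)}$ the good path pays no penalty and
earns $\Vm$. Apart from penalties, $\pi$ loses at least
\[
(1-\lambda)D+\lambda\gamma\big((1-\mu)D+\mu\gamma L\big)-\xi^2
=D-\lambda(c+\gamma A\kappa\mu)-\xi^2 .
\]
It reaches a state of depth one with probability $1-\tau+\lambda\tau$. Because
$\pi$ is stationary, it then pays the penalty with probability at least $p_0$. Its
total loss is therefore at least
\[
D-\lambda\Big(c+\gamma A\kappa\,\frac{1-p_0}{A-1}\Big)
+\gamma\xi p_0(1-\tau+\lambda\tau)-\xi^2 .
\]
As $\xi<c$, this is decreasing in $\lambda$, so we may set $\lambda=1/A$.
Substituting \eqref{eq:p0} and $L=D-(c+\gamma\kappa)/A$ gives
\[
L-\frac{\gamma\xi}{A^2}+\frac{\gamma\xi}{A}\Big(1-\tau+\frac\tau A\Big)+O(\xi^2)
=L+\frac{\gamma(A-1)(1-\tau)}{A^2}\,\xi+O(\xi^2).
\]
For small enough $\xi$ this exceeds $L+\xi^2$, a contradiction. Hence (d) holds
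with $L'=L+\xi^2$. \qed

\subsection{Strictness of the Ordering}

Let $\gamma>0$, $\epsilon_R<\frac12$ and $0<\epsilon_T<1$. Then $D>0$, so $L<D$.
Next, $D=\sum_t\gamma^td_t$ with $d_t=1-(1-2\epsilon_R)(1-2\delta)^t<1$. The
function $\lambda\mapsto(1-\lambda\epsilon_R)(1-\lambda\delta)^t$ is convex on
$[0,2]$, being a product of nonnegative nonincreasing affine functions. Comparing
its values at $0$, $1$ and $2$ gives $d_t\le2e_t$. For large $t$ we have
$2e_t>1>d_t$, so $D<W<2B$. Finally, $2e_0<1$ gives $W<\Vm$. \qed

\section{The Finite-Horizon Setting}\label{app:finite}

Consider undiscounted episodes of $H$ steps, and index quantities by the number $k$
of steps that remain. Lemma~\ref{lem:sim} replaces $D$ by
\[
D_k=\sum_{t=0}^{k-1}\big(1-(1-\rho)(1-\tau)^t\big).
\]
We show that the minimax loss is exactly
\[
L_H=\Big(1-\frac1A\Big)\sum_{t=0}^{H-1}A^{-t}D_{H-t}.
\]
For the lower bound, use the tree of depth $H$. A first mistake at time $t$ costs
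$D_{H-t}$, so averaging over $z$ gives $L_H$, with no limit needed.

For the upper bound, put $c_k=D_k-D_{k-1}\ge0$, $\kappa_0=0$ and
$A\kappa_k=c_k+\kappa_{k-1}$. Both $L_k$ and $D_k-\kappa_k$ vanish at $k=0$ and
obey the recursion $\ell_k=(1-1/A)D_k+\ell_{k-1}/A$, so they are equal. Starting
from $u_0=0$, define
\[
q_k(s,a,y)=\max_{(r,p)\in\U_{s,a}}
\big\{r+\langle p,u_{k-1}(\cdot,y)\rangle\big\}-c_ky,
\qquad
u_k(s,x)=\min_{\text{splits of }x}\max_a q_k(s,a,x_a).
\]
By induction these functions are nonincreasing and $D_k$-Lipschitz in the mass.
The proof of Lemma~\ref{lem:eq} therefore supplies splits that satisfy
\eqref{eq:upper} and \eqref{eq:lower} with $\eta=0$. Let $V_k$ and $Q_k$ be the
values of the resulting policy in a plausible $\M$.

In Step 1 the expected charge is now at least
$x_a\sum_{t<k}c_{k-t}A^{-t}=A\kappa_kx_a$. Hence
$Q_k(s,a,x_a)\ge u_k(s,x)-D_k+A\kappa_kx_a$ whenever $x_a>0$. In place of Step 2,
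we prove by induction that
\[
V^*_k(s)-xV_k(s,x)\le(1-x)u_k(s,x)+D_kx-\kappa_kx^2 .
\]
Both sides vanish at $k=0$. For an optimal action $a$ with mass $y$, the induction
hypothesis gives
\begin{align*}
V^*_k(s)-yQ_k(s,a,y)
&\le(1-y)\big(u_k(s,x)+c_ky\big)+D_{k-1}y-\kappa_{k-1}y^2\\
&=(1-y)u_k(s,x)+D_ky-A\kappa_ky^2 .
\end{align*}
Adding the bounds for the other actions and using $A\sum_bx_b^2\ge x^2$ completes
the induction. At $k=H$ and $x=1$, the loss is at most $D_H-\kappa_H=L_H$. \qed

\end{document}
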